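# How short can the windows be? Sharp limits for the multiscale comparison of epidemic time trends with compound Poisson counts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiscale test of Khismatullina and Vogt (2020) compares the case counts of $n$ countries on many time windows, using Gaussian critical values. Its theory needs window lengths that grow like a power of the observation period $T$. We determine how far this requirement can be lowered for independent compound Poisson counts with an exponential moment. We assume Lipschitz trends bounded away from zero and infinity, and periodic families of windows of length $o(T/\log T)$. For $n$ polynomial in $T$, and apart from boundary cases, the critical length is of order $\log^3T$ when arbitrary sets of pairs may be compared. When all pairs are compared, it is $\log^2T$, $\log T$ or a single day, according to an explicit criterion. Poisson and negative binomial counts belong to the last class. For them, the all-pairs test asymptotically controls the familywise error rate with no restriction on $n$. Yet the error rate for Poisson counts can tend to one when $n=T^2$ and the countries are compared with one reference country only.

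**Key words:** familywise error rate; multiscale test; count data; self-normalization; lower bounds.

**JEL classifications:** C12; C14; C23.

## 1 Introduction

Comparisons of epidemic curves are most useful when they say in which week two countries drifted apart. This calls for short time windows, and for many of them. Short windows, however, are where a normal approximation is least reliable. How short can they be before Gaussian critical values fail? And does the answer depend only on the number of hypotheses, or also on which countries are compared?

Let $X_{it}$ be the count of country $i\le n$ on day $t\le T$, with mean $\lambda_i(t/T)$ and variance $\sigma^2\lambda_i(t/T)$. Khismatullina and Vogt (2020), henceforth KV, test whether $\lambda_i=\lambda_j$ on a window, simultaneously for many pairs and windows. Assuming a finite moment of order above four, they prove asymptotic control of the familywise error rate (FWER). Their theorem requires the shortest window to grow like a power of $T$, and the number of hypotheses to grow at most polynomially. Their simulations keep the windows at one to four weeks as $T$ increases, and the test nevertheless performs well.

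We locate the limits of the test when cases arrive in independent clusters whose size has an exponential moment. This assumption is stronger than that of KV, but it covers their Poisson model and their negative binomial simulations. Under regularity conditions on the trends and the windows, given in Sections 2 and 3, we prove in particular the following:

*For Poisson or negative binomial counts, the test of all pairs controls the FWER asymptotically, with no minimal window length and for any number of countries.*

We construct examples which show that both qualifications matter. First, suppose that $n=T^2$ and that each country is compared with a single reference country. Then the FWER can tend to one for exactly Poisson data, on windows of any length between the orders $\log T$ and $\log^3T$. Testing fewer hypotheses can thus destroy validity. Second, for other cluster laws the test fails already with two countries, at lengths of order $\log^2T$ or $\log T$. Each of these orders is matched by a sufficient condition.

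The closest earlier work is Kabluchko and Wang (2014). They classify the largest standardized increment of one random walk by means of the cumulant generating function, and powers of $\log T$ appear as the dominant lengths. Our classification is modelled on theirs. With their deterministic standardization, however, Poisson and negative binomial variables fall in the least Gaussian class. The normalization by observed counts in KV reverses this, and the comparison of many series has no counterpart in their setting.

Gaussian calibrations of multiscale statistics have been justified for lengths above $\log^3T$ by Schmidt-Hieber et al. (2013) and Frick et al. (2014). König et al. (2020) treat random fields, with a twelfth power of the logarithm. Köhne and Mies (2025) remove the minimal length for sub-Gaussian noise and small levels by changing the scale weights. Walther and Perry (2022) use tail inequalities and Bonferroni critical values. We keep both the statistic and the exact Gaussian critical values, so no constant factor may be lost.

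For maxima of independent sums, barriers of order $\log^3$ and $\log^2$ in the dimension are known; see Fang and Koike (2021) and Das and Lahiri (2021). With finitely many moments the barrier is polynomial (Kock and Preinerstorfer, 2024). Our main positive result is a one-sided comparison which continues to hold where the Gaussian approximation is false.

Section 2 introduces the model. Section 3 describes the test and summarizes the results, and Section 4 applies them to standard count models. The theorems are stated and proved in the Appendix, with the longer estimates in the Supplementary Material.

## 2 Model setting

All limits are taken as $T\to\infty$, and $n\ge2$ may depend on $T$. We write $a_T\ll b_T$ for $a_T/b_T\to0$. We impose two conditions on the data.

**(C1)** The functions $\lambda_i$ have a common Lipschitz constant, and $0<\lambda_{\min}\le\lambda_i\le\lambda_{\max}<\infty$.

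**(C2)** The $X_{it}$ are independent. Each is the sum of a Poisson number, with mean $\lambda_i(t/T)/\mathbb EJ$, of independent copies of a positive integer variable $J$. The law of $J$ is fixed, and $\mathbb Ee^{\theta J}<\infty$ for some $\theta>0$.

Condition (C1) is taken from KV. Condition (C2) is a special case of their quasi-Poisson model, with $\sigma^2=\mathbb EJ^2/\mathbb EJ$. One may think of $J$ as the size of a cluster of cases reported together.

The cumulant generating function (cgf) of $X_{it}/\sigma^2$ is its mean times
$$\kappa(\theta)=\frac{\sigma^2}{\mathbb EJ}\,\mathbb E\big[e^{\theta J/\sigma^2}-1\big]=\theta+\frac{\theta^2}{2}+\frac{\kappa_3\theta^3}{6}+\frac{\kappa_4\theta^4}{24}+\cdots.$$
The behaviour of the all-pairs test is governed by
$$G(s)=\kappa(s-s^2/2)+\kappa(-s-s^2/2),\qquad \Gamma=\kappa_4-6\kappa_3+3,$$
where $0\le s\le1$ and $G$ may be infinite. Expanding gives $G(s)=\Gamma s^4/12+O(s^6)$. The most favourable case is

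**(★)** $\Gamma<0$, $G<0$ on $(0,1]$, and $\kappa(\theta)<\infty$ for some $\theta>1/2$.

## 3 The multiscale test

### 3.1 Construction of the test

Let $\mathcal S$ be a set of pairs of countries, and let $\mathcal F=\{I_1,\dots,I_K\}$ be a family of distinct windows. The window $I_k$ consists of $m_k=Th_k$ consecutive days. Put $m_{\min}=\min_km_k$ and $h_{\max}=\max_kh_k$. The hypothesis $H_0^{(ijk)}$ states that $\lambda_i(t/T)=\lambda_j(t/T)$ for all $t\in I_k$. For $(i,j)\in\mathcal S$, the test of KV rejects it if
$$\Big|\sum_{t\in I_k}(X_{it}-X_{jt})\Big|>c_k\,\hat\sigma\,\Big\{\sum_{t\in I_k}(X_{it}+X_{jt})\Big\}^{1/2}.$$
Here $\hat\sigma^2$ is the average, over the countries involved, of
$$\hat\sigma_i^2=\frac{\sum_{t=2}^T(X_{it}-X_{i,t-1})^2}{2\sum_{t=1}^TX_{it}},$$
with $0/0=0$. The FWER is the probability of rejecting at least one true hypothesis.

Let $Z_{it}$ be independent standard normal variables and $Z_i(I)=|I|^{-1/2}\sum_{t\in I}Z_{it}$. Fix $\alpha\in(0,1)$. Our conditions on the design are as follows.

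**(C3)** We have $h_{\max}=o(1/\log T)$. Moreover, $\mathcal F$ has a period of $g=o(T)$ days: a shift of a window by $\pm g$ belongs to $\mathcal F$ whenever it lies in $\{1,\dots,T\}$.

**(C4)** The value $c_k$ depends on $k$ only through $m_k$, and
$$\mathbb P\big(|Z_i(I_k)-Z_j(I_k)|>\sqrt2\,c_k\text{ for some }(i,j)\in\mathcal S\text{ and some }k\big)\le\alpha.$$

The bound on $h_{\max}$ is that of KV. Periodicity is an additional condition, which spreads the error probability over time. It holds for the weekly family of KV, for dyadic families, and for the family of all windows with lengths in a given range.

Condition (C4) holds with equality for the critical values of KV. Following Dümbgen and Spokoiny (2001), these are
$$c_k=\sqrt{2\log(1/h_k)}+q\,\frac{\log\log(e^e/h_k)}{\sqrt{\log(e/h_k)}},$$
with $q$ chosen to give Gaussian level $\alpha$. A common critical value for all windows is also covered.

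### 3.2 Formal properties of the test

The table summarizes Theorems A.1 and A.2 under (C1)–(C4). Each entry in the last column refers to a design with identical constant trends and disjoint windows of $m$ days.

| Pairs | Cluster law | $\mathrm{FWER}\le\alpha+o(1)$ if | Example with $\mathrm{FWER}\to1$ |
|---|---|---|---|
| arbitrary, $n$ polynomial in $T$ | $\kappa_3\ne3/2$ | $m_{\min}\gg\log^3T$ | any $\log T\ll m\ll\log^3T$ |
| all | $\Gamma>0$ | $m_{\min}\gg\log^2(nT)$ | any $\log T\ll m\ll\log^2T$ |
| all | $\Gamma<0$, $G>0$ somewhere | $m_{\min}\gg\log(nT)$ | some $m\asymp\log T$ |
| all | (★) | no further condition | none |

Three boundary cases are left without a matching example. They are $\kappa_3=3/2$ for arbitrary pairs, $\Gamma=0$, and the case where $\Gamma<0$ and $G\le0$ but (★) fails. The examples concern this test with its Gaussian calibration, not all possible tests.

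The intuition is as follows. When all pairs are compared, a false rejection typically involves one country far above its mean and one equally far below. The leading effects of skewness then cancel, and the sign of the next term is that of $\Gamma$. With a single reference country the two deviations have different sizes, and there is no cancellation.

## 4 Application to count models

### 4.1 Poisson and negative binomial counts

For Poisson counts, $\kappa(\theta)=e^\theta-1$. Hence $\kappa_3=1$, $\Gamma=-2$ and $G(s)=2(e^{-s^2/2}\cosh s-1)<0$, so (★) holds.

Negative binomial counts with $d=\sigma^2-1>0$ arise when $J$ has a logarithmic distribution. In this case
$$\kappa(\theta)=-\frac{\sigma^2}{d}\log\big(\sigma^2-de^{\theta/\sigma^2}\big),\qquad\kappa_3=2-\sigma^{-2},\qquad\Gamma=\sigma^{-4}-3,$$
and $\kappa(1)<\infty$. Put $t=s/\sigma^2$ and $z=e^{-\sigma^2t^2/2}$. Then $G(s)<0$ is equivalent to
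$$\sigma^4-2\sigma^2dz\cosh t+d^2z^2>1.$$
Since $z\cosh t<z^{d/(d+1)}$, this follows from the weighted arithmetic–geometric mean inequality $(d+2)+dz^2\ge2(d+1)z^{d/(d+1)}$. Thus (★) holds for every $\sigma$.

Theorem A.2 therefore covers the simulation design of KV. It shows that the FWER there tends to zero, which agrees in direction with the downward bias they report.

### 4.2 Transmission chains with superspreading

Let $J$ be the total size of a branching process whose offspring law is negative binomial with mean $R<1$ and dispersion $k_0$. If $1+y=\mathbb Ee^{tJ}$ is finite, conditioning on the first generation gives
$$t=H(y):=\log(1+y)+k_0\log(1-Ry/k_0).$$
Write $H(y)=d_1y-d_2y^2/2-d_3y^3/6-d_4y^4/24+\cdots$, where
$$d_1=1-R,\quad d_2=1+\frac{R^2}{k_0},\quad d_3=2\Big(\frac{R^3}{k_0^2}-1\Big),\quad d_4=6\Big(1+\frac{R^4}{k_0^3}\Big).$$
Inverting the series gives $\sigma^2=d_2/d_1^2$ and $\Gamma=4d_1d_3/d_2^2+d_1^2d_4/d_2^3$.

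Suppose that $k_0\le R^{3/2}$, for instance $k_0=0.1$ and $R=0.5$. Then $d_3\ge0$, so $\Gamma>0$. Moreover, $-H''$ is strictly convex with slope $d_3$ at zero. Hence $H(y)<d_1y-d_2y^2/2\le1/(2\sigma^2)$ for $y>0$. As $H$ attains its maximum, $\kappa(\theta)=\infty$ for some $\theta<1/2$.

The critical length is thus $\log^2T$. On disjoint weekly windows with $n=2$, the FWER has upper limit one by Theorem A.1(d). For negative binomial counts with the same mean and variance, it tends to zero.

### 4.3 Rare large batches

Let $J=j_0$ with probability $j_0^{-5}$, and $J=1$ otherwise. As $j_0\to\infty$, we have $\Gamma\to-2$ and $G(1)\ge\kappa(1/2)-3/2\to\infty$. For large fixed $j_0$, the critical length is therefore $\log T$.

## A Appendix

The letters $C$ and $\gamma$ denote positive constants which may change from line to line and do not depend on $n$, $T$ or $\mathcal F$. We write $\bar\Phi$ for the standard normal tail.

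**Theorem A.1.** *Let (C2) hold with all $\lambda_i$ equal to a constant $\lambda>0$. Let $\mathcal F$ consist of $K=\lfloor T/m\rfloor$ consecutive disjoint windows of $m\le\log^3T$ days, and let (C4) hold with equality.*

*(a) Let $\kappa_3\ne3/2$, $n=T^2$ and $\mathcal S=\{(1,j):2\le j\le n\}$. If $\log T\ll m\ll\log^3T$, then $\mathrm{FWER}\to1$.*

*(b) Let $n=2$, $\Gamma\ne0$ and $m\gg\log T$. If $\sigma^2\log^2T/(\lambda m)\to v\in[0,\infty]$, then*
$$\mathrm{FWER}\to1-(1-\alpha)^{\exp(\Gamma v/12)}.$$
*For $\Gamma>0$, the limit exceeds $\alpha$ whenever $v>0$ and equals one when $v=\infty$.*

*(c) Let $n=2$ and $G(s)>0$ for some $s\in(0,1]$. There is $d>0$ such that $\mathrm{FWER}\to1$ for $m=\lceil d\log T\rceil$.*

*(d) Let $n=2$ and $\kappa(\theta)=\infty$ for some $\theta<1/2$. Then $\limsup\mathrm{FWER}=1$ for every fixed $m$.*

These designs satisfy (C1)–(C4). The next theorem shows that the orders in (a)–(c) are sharp.

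**Theorem A.2.** *Under (C1)–(C4), $\mathrm{FWER}\le\alpha+o(1)$ in each of the following cases.*

*(a) $\mathcal S$ is arbitrary, $n\le T^C$ and $m_{\min}\gg\log^3T$.*

*(b) All pairs are compared and $m_{\min}\gg\log^2(nT)$.*

*(c) All pairs are compared, $\Gamma<0$ and $m_{\min}\gg\log(nT)$.*

*(d) All pairs are compared and (★) holds.*

*In case (d), if the window lengths are bounded, then $\mathrm{FWER}\to0$.*

Case (a) follows from the familiar strong approximation argument and is included to match Theorem A.1(a). The work lies in (b)–(d).

We first collect notation and facts used in both proofs. Put $Y_{it}=X_{it}/\sigma^2$ and $\mu_{it}=\mathbb EY_{it}$, and let $Y_i(I)$ and $\mu_i(I)$ be their sums over $I$. Define
$$\xi_{ijk}=\frac{Y_i(I_k)-Y_j(I_k)}{\sqrt{2\{Y_i(I_k)+Y_j(I_k)\}}},\qquad x_{ijk}=\frac{Z_i(I_k)-Z_j(I_k)}2,\qquad u_k=\frac{c_k}{\sqrt2}.$$
The test rejects if $|\xi_{ijk}|>u_k\hat\sigma/\sigma$. Its Gaussian version rejects if $|x_{ijk}|>u_k$.

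Let $\varepsilon_T=\sqrt{\log T/T}$. With probability tending to one,
$$\hat\sigma/\sigma\ge1-\varepsilon_T\ \text{ for arbitrary }n,\qquad\hat\sigma/\sigma\le1+\varepsilon_T\ \text{ if }n\le T^C.\tag{A.1}$$

Next let $Y_1,Y_2$ be independent with cgf $M\kappa$. Put $D=Y_1-Y_2$, $S=Y_1+Y_2$ and $\xi=D/\sqrt{2S}$. Direct calculation gives
$$U_s:=sD-\frac{s^2S}2=\xi^2-\big(\xi-s\sqrt{S/2}\big)^2,\qquad\mathbb Ee^{U_s}=e^{MG(s)}.\tag{A.2}$$
Thus $G\le0$ is the standard exponential condition for self-normalized variables (de la Peña et al., 2004).

Represent $Y_1,Y_2$ as quantile transforms of independent standard normal variables $Z_1,Z_2$. Then $x=(Z_1-Z_2)/2$ and $w=(Z_1+Z_2)/2$ are independent $N(0,1/2)$ variables. Define
$$a=\frac{\kappa_3}3-\frac12,\qquad b=\frac\Gamma{24}-\frac{a^2}2.$$
Suppose that $u\to\infty$ and $u^2/M\to0$, and put $\tau=u^2/\sqrt M$. Uniformly for $|x|,|w|\le2u$,
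$$\xi=x+\frac{axw}{\sqrt M}+\frac{bx^3}M+O\Big(\frac{uw^2}M+\frac{u^5}{M^2}+\frac1{\sqrt M}\Big).\tag{A.3}$$
Moreover,
$$\mathbb P(\xi>u)=\mathbb P(x>u)\exp\{\Gamma\tau^2/12+o(1+\tau^2)\}.\tag{A.4}$$
Statements (A.1), (A.3) and (A.4) are proved in the Supplementary Material.

**Proof of Theorem A.1.** Here $M=\lambda m/\sigma^2$, and all $u_k$ equal a common value $u$. By (A.1), we may replace the random threshold by $u(1\pm\varepsilon_T)$.

*Part (a).* Define $z_N$ by $N\bar\Phi(z_N)=1$. Then $z_K\sim\sqrt{2\log T}$ and $z_n\sim2\sqrt{\log T}$.

We first bound $u$. The variable $\Xi=(\max_{j\ge2}Z_j(I_1)-z_n)_+$ satisfies $\mathbb P(\Xi>t)\le e^{-z_nt}$. By log-concavity, $K\bar\Phi(z_K+t)\le e^{-\rho t}$ for all real $t$, where $\rho\sim z_K$ is the normal hazard rate at $z_K$. Since $\rho/z_n\to1/\sqrt2$,
$$\mathbb P\Big(\max_{j,k}2|x_{1jk}|>z_K+z_n+t\Big)\le2e^{-\rho t}\,\mathbb Ee^{\rho\Xi}\le Ce^{-\rho t}.$$
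Hence $u\le(z_K+z_n)/2+C/\sqrt{\log T}$.

Now couple each $Y_i(I_k)$ to $Z_i(I_k)$ by the quantile transform. If $a>0$, choose the window in which $Z_1(I_k)$ is smallest, and then the country $j\ge2$ with the largest $Z_j(I_k)$. If $a<0$, interchange smallest and largest. Order the resulting pair so that $x>0$. Up to errors $O_p(1/\sqrt{\log T})$,
$$x=\frac{z_n+z_K}2,\qquad w=\operatorname{sign}(a)\,\frac{z_n-z_K}2.$$
Apply (A.3) with $\sqrt{\log T}$ in place of $u$. Since $\log T\ll M\ll\log^3T$, it gives $\xi\ge(z_n+z_K)/2+\gamma\log T/\sqrt M$ with probability tending to one. The last term is of larger order than $1/\sqrt{\log T}$, so the test rejects.

*Part (b).* For $n=2$, we have $2K\,\mathbb P(x>u)\to-\log(1-\alpha)$ and $u^2\sim\log T$. Thus $\tau^2\to v$. The factors $1\pm\varepsilon_T$ change the Gaussian tail by a factor $1+o(1)$. The claim follows from (A.4), the symmetry of $\xi$ and the independence of the windows.

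*Part (c).* The variable $U_s$ of a window is a sum of $m$ i.i.d. daily terms. Their cgf is positive at one, possibly infinite. It is the convex conjugate of their rate function $\Lambda^*$, so $\Lambda^*(v)<v$ for some $v$. Choose $d$ and $v'$ with $\Lambda^*(v)<1/d<v'<v$.

Cramér's lower bound gives $\mathbb P(U_s>mv')\ge e^{-m(\Lambda^*(v)+o(1))}\gg1/K$. With probability tending to one, some window therefore has $\xi^2\ge U_s>dv'\log T$. Since $u^2\sim\log T$ and $dv'>1$, the test rejects.

*Part (d).* Take $\theta<\theta'<\theta''<1/2$. There are arbitrarily large $v$ with $\mathbb P(Y_1(I_1)>v)\ge e^{-\theta'v}$. For these, let $T=\lceil e^{\theta''v}\rceil$. The probability that $Y_2(I_1)=0$ is a positive constant. Hence, with probability tending to one, some window has $Y_1(I_k)>v$ and $Y_2(I_k)=0$. There $\xi^2>v/2$, whereas $u^2\sim\theta''v$. ∎

**Proof of Theorem A.2.** We argue in four steps.

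*Step 1.* Replace $u_k$ by $\min\{u_k,2\sqrt{\log(nT)}\}$. This can only increase the FWER. It raises the Gaussian error probability by at most $(nT)^2(nT)^{-4}=o(1)$. By (A.1), it suffices to bound the probability of
$$E=\{|\xi_{ijk}|>u_k(1-\varepsilon_T)\text{ for some true hypothesis under test}\}.$$

We use the strong approximation of Komlós et al. (1976). A Lévy process $\mathcal Y$ with cgf $\kappa$ at time one can be coupled with a Brownian motion $W$ so that, for $N\ge2$ and $v>0$,
$$\mathbb P\Big(\sup_{s\le N}|\mathcal Y(s)-s-W(s)|>C\log N+v\Big)\le Ce^{-\gamma v}.\tag{A.5}$$
Their theorem gives this at integer times, and a union bound handles the oscillations in between. For a run of days, we read off the $Y_{it}$ as increments of $\mathcal Y$ over successive intervals of lengths $\mu_{it}$. We define $\sqrt{\mu_{it}}Z_{it}$ as the corresponding increments of $W$.

*Step 2.* In case (a), apply (A.5) to each country. By (C1), $\mu_{it}$ varies by a factor $1+O(h_{\max})$ on a window. Union bounds then give, uniformly over the true hypotheses,
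$$\xi_{ijk}-x_{ijk}=O_p\Big(\frac{\log T}{\sqrt{m_{\min}}}+h_{\max}\sqrt{\log T}\Big)=o_p\Big(\frac1{\sqrt{\log T}}\Big).$$
The thresholds lie in $[\gamma,C\sqrt{\log T}]$. Lowering them by $o(1/\sqrt{\log T})$ multiplies each Gaussian tail by $1+o(1)$. Lemma S.1 now yields $\mathbb P(E)\le\alpha+o(1)$.

*Step 3.* Consider cases (b)–(d), and let $A_k=\{\max_{i,j}x_{ijk}>u_k\}$. Take any sequence of subfamilies $\mathcal F'\subseteq\mathcal F$ with
$$\pi:=\mathbb P\Big(\bigcup_{I_k\in\mathcal F'}A_k\Big)\to0.$$
Let $E'$ be the event $E$ restricted to $\mathcal F'$. We claim that
$$\mathbb P(E')\le(1+o(1))\,\pi.\tag{A.6}$$
In this step, only windows of $\mathcal F'$ are considered. Their smallest threshold $u_*$ tends to infinity.

We cover the windows by small boxes. Represent the window $(y_1,y_2]\cap\mathbb Z$ with threshold $u$ by the point $y=(y_1,y_2,u)$, and put $|y|=y_2-y_1$. Write $y^k$ for the point of $I_k$, with integer endpoints. With $\delta(u)=u^{-2}\log u$, define
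$$B_r(y)=\big\{y':\ |y_1'-y_1|,\,|y_2'-y_2|\le r\delta(u)|y|,\ \ |u'-u|\le r\log u\big\}.$$

Fix $L\ge1$, on which constants may now depend. Let $\nu$ be the measure with density $1/\operatorname{vol}B_L(y)$ on $\{y\in\mathbb R^3:y_1<y_2,\ u\ge u_*/2\}$. Fix $r\ge0$. If $B_L(y)$ meets $B_r(y^k)$, then $u/u_k\to1$ and $|y|/m_k\to1$ uniformly. The set of such $y$ therefore lies between the boxes $B_{L+r\pm o(1)}(y^k)$, and
$$\nu\{y:B_L(y)\cap B_r(y^k)\ne\emptyset\}=(1+r/L)^3+o(1).\tag{A.7}$$

Let $E(y)$ and $A(y)$ be the events $E'$ and $\bigcup_kA_k$, restricted to the windows with $y^k\in B_L(y)$. In the Supplementary Material we prove that
$$\mathbb P(E(y))\le(1+o(1))\,\mathbb P(A(y))\quad\text{uniformly in }y,\tag{A.8}$$
$$\int\mathbb P(A(y))\,d\nu(y)\le\{(1+320/L)^3+o(1)\}\,\pi.\tag{A.9}$$
By (A.7) with $r=0$, we have $\mathbf 1_{E'}\le(1+o(1))\int\mathbf 1_{E(y)}\,d\nu$. Taking expectations and then letting $L\to\infty$ proves (A.6).

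For bounded window lengths in case (d), the proof of (A.8) gives $o(1)$ in place of $1+o(1)$. The same is then true of (A.6).

*Step 4.* Choose a multiple $\ell$ of $g$ with $Th_{\max}\le\ell=o(T)$. Cut the days into slots of length $\ell$, of which $N=\lfloor T/\ell\rfloor$ are complete. Assign each window to the slot of its first day. Group the slots into blocks of $\lfloor\sqrt N\rfloor$, each followed by one separating slot.

There are $N'\sim\sqrt N$ blocks followed by a complete separating slot. By (C3), they carry translates of one subfamily, and these involve disjoint sets of days. Their common Gaussian error probability $\pi_1$ thus satisfies $(1-\pi_1)^{N'}\ge1-\alpha-o(1)$. The possible remaining block carries part of a translate.

The same argument with alternate slots shows that a single slot has Gaussian error probability $O(1/N)$. Applying (A.6) to the blocks and to the separating slots gives
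$$\mathbb P(E)\le1-\{1-(1+o(1))\pi_1\}^{N'+1}+O(N'/N)\le\alpha+o(1).$$
For bounded lengths in case (d), each block has probability $o(\pi_1)$, so $\mathbb P(E)\to0$. ∎

## S Supplementary Material

### S.1 Auxiliary results

The following lemma is a relative form of the anti-concentration inequality of Nazarov (2003). Its proof uses his geometric argument.

**Lemma S.1.** *Let $N_1,\dots,N_p$ be jointly Gaussian standard normal variables. Let $t_j,t_j'>0$ satisfy $\bar\Phi(t_j')\le R\,\bar\Phi(t_j)$ for all $j$, where $R\ge1$. Then*
$$\mathbb P(\exists j:N_j>t_j')\le R\,\mathbb P(\exists j:N_j>t_j).$$

**Proof.** Write $N_j=\langle v_j,Z\rangle$ with $Z$ standard normal. After merging duplicates, the unit vectors $v_j$ are distinct. Put
$$f(t)=\mathbb P(\exists j:N_j>t_j),\qquad p_j=\mathbb P(N_l\le t_l\text{ for all }l\ne j\mid N_j=t_j).$$
The derivative of $f$ with respect to $\log\bar\Phi(t_j)$ is $\bar\Phi(t_j)p_j$. This is the Gaussian measure of $F_j+\mathbb R_+v_j$, where $F_j$ is the $j$th face of the polyhedron $\{z:\langle v_l,z\rangle\le t_l\text{ for all }l\}$.

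Up to null sets, these prisms lie outside the polyhedron. They are disjoint because the nearest point of a convex set is unique. Hence $\sum_j\bar\Phi(t_j)p_j\le f(t)$. Now interpolate $\log\bar\Phi(t_j)$ linearly between the two sets of thresholds. The derivative of $\log f$ along this path is at most $\log R$. ∎

**Proof of (A.1).** Write $\hat\sigma_i^2=N_i/\bar X_i$, where $\bar X_i=T^{-1}\sum_tX_{it}$. The variable $N_i-\sigma^2\bar X_i$ is an average of 1-dependent terms with bounded variances. By (C1), its mean is $O(1/T)$. Hence
$$\mathbb E\big[|\hat\sigma_i^2-\sigma^2|;\ \bar X_i\ge\lambda_{\min}/2\big]\le CT^{-1/2}.$$
A Chernoff bound gives $\mathbb P(\bar X_i<\lambda_{\min}/2)\le e^{-\gamma T}$. It follows that $\mathbb E(\sigma^2-\hat\sigma^2)_+\le CT^{-1/2}$ for every $n$. If $n\le T^C$, then all $\bar X_i$ exceed $\lambda_{\min}/2$ with probability tending to one. Markov's inequality gives both statements. ∎

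**Proof of (A.3).** This is the usual quantile coupling based on Cramér's tilting. Let $\kappa^*$ be the convex conjugate of $\kappa$. Near zero, define an increasing analytic function $\chi$ by $\kappa^*(\chi(z))=z^2/2$. Then
$$\chi(z)=1+z+\frac{\kappa_3}6z^2+\Big(\frac{\kappa_4}{24}-\frac{\kappa_3^2}{18}\Big)z^3+O(z^4).$$

For $0\le z\le\gamma\sqrt M$, tilt $Y_1$ by the $\theta$ that solves $\kappa'(\theta)=\chi(z/\sqrt M)$. Under the tilted law, $Y_1$ is a sum of $\lfloor M\rfloor$ i.i.d. variables with bounded standardized third moments. The Berry–Esseen theorem gives
$$\mathbb P\big(Y_1>M\chi(z/\sqrt M)\big)=e^{-z^2/2}\big\{e^{\tilde z^2/2}\bar\Phi(\tilde z)+O(M^{-1/2})\big\},$$
where $\tilde z=\theta\sqrt{M\kappa''(\theta)}=z\{1+O(z/\sqrt M)\}$. The right-hand side equals
$$\bar\Phi(z)\{1+O((1+z)/\sqrt M)\}=\bar\Phi\big(z+O(M^{-1/2})\big).$$
The lower tail is treated in the same way. Therefore $Y_i=M\chi(Z_i/\sqrt M)+O(1)$ when $Z_i=o(\sqrt M)$.

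Finally, the function below is analytic and odd in $p$, and Taylor expansion gives
$$\frac{\chi(q+p)-\chi(q-p)}{\sqrt{2\{\chi(q+p)+\chi(q-p)\}}}=p\Big\{1+aq+\Big(\frac{\kappa_4}{24}-\frac{\kappa_3^2}{18}-\frac{\kappa_3}{12}\Big)p^2+O(q^2+p^4)\Big\}.$$
The coefficient of $p^2$ is $b$. Take $p=x/\sqrt M$ and $q=w/\sqrt M$. ∎

**Proof of (A.4).** The complement of $\{|x|,|w|\le2u\}$ has probability at most $2e^{-4u^2}$. It can be ignored because $\tau=o(u)$. On this square, (A.3) gives $\xi=x+o(u)$. When $x\sim u$, it gives
$$u\xi=ux+a\tau w+b\tau^2+o(1+w^2+\tau^2).\tag{S.1}$$
Thus $\{\xi>u\}$ lies between two events $\{x>u-t/u\}$ with $t=a\tau w+b\tau^2\pm o(1+w^2+\tau^2)$. Given $w$, each has probability $\mathbb P(x>u)e^{2t(1+o(1))}$. Integrate over $w$ and use $a^2+2b=\Gamma/12$. ∎

### S.2 Comparison within a box

We work in the setting of Step 3 of the proof of Theorem A.2. Split the countries into two halves. The event $A_k$ occurs if one half contains a value $Z_i(I_k)>u_k$ and the other a value below $-u_k$. Hence $\mathbb P(A_k)\ge\gamma\min\{1,n\bar\Phi(u_k)\}^2$. Since $\mathbb P(A_k)\le\pi\to0$,
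$$n^2e^{-u_k^2}\le Cu_k^2\,\mathbb P(A_k).\tag{S.2}$$

**Proof of (A.8).**

*Step 1: reductions.* Fix a box that contains a window, and let $u$ be the smallest threshold of its windows. Call the intersection $I_0$ of its windows the core, and put $m=|I_0|$ and $\delta=\delta(u)$. Each window consists of the core and two edges of at most $C\delta m$ days.

Group the countries according to their means on the core. Every true hypothesis involves two countries of one group. The Gaussian exceedance events of the groups are independent and contained in $A(y)$. Their probabilities therefore sum to at most $-\log(1-\mathbb P(A(y)))\sim\mathbb P(A(y))$. All estimates below are uniform in $n$, so we may assume that there is only one group.

Put $M=\mu_1(I_0)$ and $\tau=u^2/\sqrt M$. In case (b) we have $\tau\to0$, and in case (c) we have $u^2/M\to0$. Since $\varepsilon_T^2M\le Ch_{\max}\log T\to0$, in all cases
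$$\varepsilon_Tu^2=o(\tau),\qquad\text{and either }\Gamma<0\text{ or }\tau\to0.\tag{S.3}$$
Call an event negligible if its probability is $o(\mathbb P(A(y)))$. By (S.2), we may discard for each pair of countries an event of probability $o(u^{-2}e^{-u^2})$.

*Step 2: the case $M<u^3$.* This arises only in cases (c) and (d). Let $v=u(1-\varepsilon_T)$. We claim that each true hypothesis satisfies
$$\mathbb P(\xi_{ijk}>v)\le Cu^2\exp\{-v^2-\gamma\min(u^2,\tau^2)\}.\tag{S.4}$$
Its window has mean $M'\in[M,2M]$. In case (c), the claim follows from (A.4).

In case (d), use the notation of (A.2). Since $|D|\le S$, the event $\xi>v$ forces $S>2v^2$. With $\theta>1/2$ as in (★) and $C_0$ large, Markov's inequality gives
$$\mathbb P\big(S>\max(2v^2,C_0M')\big)\le e^{-2v^2(\theta-2\kappa(\theta)/C_0)}\le e^{-(1+\gamma)v^2}.$$

It remains to treat $2v^2<S\le C_0M'$. Then $s^*=v/\sqrt{S/2}$ lies in $[\gamma u/\sqrt M,1]$. Among the $O(u\log u)$ points $(1+1/v)^{-l}$, $l\ge0$, of this interval, there is an $s$ with $s^*\le s\le s^*(1+1/v)$. For this $s$, the event $\xi>v$ implies
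$$U_s\ge v^2-\big(v-s\sqrt{S/2}\big)^2\ge v^2-1.$$
By (★) and continuity, $G(s)\le-\gamma s^4$ on $[0,1]$. Hence $\mathbb Ee^{U_s}\le e^{-\gamma\tau^2}$ at every grid point, and (S.4) follows.

The box contains at most $Cm^2\le Cu^6$ windows, and $\tau^2\ge u$. By (S.3) and (S.4), $E(y)$ is negligible. This also proves the assertion about bounded window lengths.

*Step 3: a coupling for $M\ge u^3$.* Couple each $Y_i(I_0)$ to $Z_i(I_0)$ by the quantile transform. Independently, couple the two edges by (A.5), running outwards from the core. With maxima over the windows of the box, define
$$\tilde Y_{ik}=\frac{(Y_i-\mu_i)(I_k\setminus I_0)}{\sqrt M},\qquad\tilde Z_{ik}=\frac1{\sqrt m}\sum_{t\in I_k\setminus I_0}Z_{it},$$
$$V_i=\max_k|\tilde Y_{ik}|,\qquad R_i=\max_k|\tilde Z_{ik}|,\qquad\Delta_i=\max_k|\tilde Y_{ik}-\tilde Z_{ik}|.$$
Doob's inequality gives
$$\mathbb Ee^{tV_i}\le Ce^{C\delta t^2}\qquad(0\le t\le\gamma\sqrt M).\tag{S.5}$$

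Let $\epsilon=(h_{\max}\log u)^{1/2}+u^{-1/4}$. This tends to zero because $u^3\le CT$. We claim that
$$\mathbb P(R_i>u^{-1}\log^2u)+\mathbb P(\Delta_i>\epsilon/u)=O(u^{-q})\quad\text{for every fixed }q.\tag{S.6}$$
The first probability is at most $Ce^{-\gamma\log^3u}$. The error $\Delta_i$ has two sources.

- The error in (A.5) is controlled because $\epsilon\sqrt M/u\ge M^{1/12}$.
- Replacing $\sqrt{\mu_{it}}$ by $\sqrt{M/m}$ produces Gaussian random walks with normalized variance at most $Ch_{\max}^2\delta$. They exceed $\epsilon/(4u)$ with probability at most $Ce^{-\gamma/h_{\max}}$, and $1/h_{\max}\gg\log u$.

This proves (S.6).

*Step 4: discarding atypical rejections.* For an ordered pair, say $(1,2)$, let $x$, $w$ and $\xi$ refer to the core. We may assume that every pair satisfies
$$x^2+w^2\le u^2+\log^2u,\qquad V_1,V_2\le u^{3/4}.\tag{S.7}$$
Indeed, the first condition fails with probability $e^{-u^2-\log^2u}$. The second fails with probability at most $Ce^{-\gamma u^{9/4}}$, by (S.5) with $t=\gamma u^{3/2}$.

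Suppose that $H_0^{(12k)}$ is true and $\xi_{12k}>u_k(1-\varepsilon_T)$. Write $S_0$ and $S_k$ for the totals of the pair on $I_0$ and $I_k$. Under (S.7), we have $S_k\ge S_0\ge M$. Hence $\xi+V_1+V_2\ge u(1-\varepsilon_T)$, and (A.3) forces $x\sim u$.

Fix $0<\vartheta'<\vartheta<1$. If $\Gamma<0$, choose them so that $2b+a^2/\vartheta'<0$. Combining (S.1) and (S.3) with $2a\tau w\le\vartheta'w^2+a^2\tau^2/\vartheta'$ gives
$$2ux+\vartheta w^2+2u(V_1+V_2)\ge2u^2-1.\tag{S.8}$$

Let $\mathcal B$ be the event that $|w|>\log u$, or that one of the events in (S.6) occurs for $i=1$ or $2$. The variable $x$ is independent of $w$ and the edges, and $\mathbb Ee^{2ux}=e^{u^2}$. The probability that both $\mathcal B$ and (S.8) occur is therefore at most
$$e^{1-u^2}\,\mathbb E\big[e^{\vartheta w^2+2u(V_1+V_2)};\mathcal B\big]\le e^{-u^2}u^C\,\mathbb P(\mathcal B)^\gamma,$$
by Hölder's inequality and (S.5). As $\mathbb P(\mathcal B)$ decays faster than every power of $u$, we may discard this event.

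Outside $\mathcal B$, we have $V_i\le R_i+\Delta_i\le2u^{-1}\log^2u$. Then (S.7) and (S.8) yield $x=u+O(u^{-1}\log^2u)$.

*Step 5: the form of the remaining rejections.* The quantile expansion now gives $S_0=2M\{1+O(1/u)\}$. Also,
$$S_k-S_0=2M\,\frac{m_k-m}m\,\{1+O(h_{\max})\}+O\big(\sqrt M\,u^{-1}\log^2u\big).$$
Since $\delta h_{\max}=o(u^{-2})$, it follows that $S_k/S_0=(m_k/m)\{1+o(u^{-2})\}$.

Put $e_k=(\tilde Z_{1k}-\tilde Z_{2k})/2$. As the hypothesis is true, the edge means cancel, and
$$\xi_{12k}\sqrt{S_k/S_0}=\xi+e_k+o(1/u),\qquad x_{12k}\sqrt{m_k/m}=x+e_k.$$
Define $x^*=\min_k\{u_k\sqrt{m_k/m}-e_k\}$, with the minimum over all windows of the box. Then $x_{12k}>u_k$ for some $k$ if and only if $x>x^*$. On the event $\mathcal R=\{R_1,R_2\le u^{-1}\log^2u\}$, we have $x^*=u+O(u^{-1}\log^2u)$.

Put $\zeta=u^{-1}\log^3u$. By (A.3) and (S.3), a remaining rejection implies $\mathcal R$, $|w|\le\log u$ and
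$$x>x^*-t(w)/u,\qquad t(w)=a\tau w+b\tau^2+o(1+\tau^2),\tag{S.9}$$
where the remainder is deterministic. Applying (S.7) to the pairs $(1,j)$ and $(j,2)$ shows that it also implies
$$|Z_j(I_0)-w|<u+\zeta\quad\text{for all }j\ge3.\tag{S.10}$$

*Step 6: summing over pairs.* A plain union bound would lose too much when $n$ is large. We therefore keep the constraint (S.10). For a standard normal variable $Z$, let
$$g_\pm(w)=\mathbb P(|Z-w|<u\pm\zeta)^{n-2}.$$
These functions are even and nonincreasing in $|w|$.

Put $z=\sqrt{2\log n}$ and $w_0=u-z$. By (S.2), $z\le2u$. If $z<u/2$, then $\mathbb Eg_\pm(w)\to1$. If $z\ge u/2$, then $n\bar\Phi(z+\zeta)\to0$ and $(n-2)\bar\Phi(z-\zeta)\ge u^3$. In that case
$$g_-(w)\ge1-o(1)\ \text{ for }|w|\le w_0-2\zeta,\qquad g_+(w)\le e^{-u^3}\ \text{ for }|w|\ge w_0+2\zeta.\tag{S.11}$$

Suppose first that $w_0<u^{-1/2}$. By (S.10) and (S.11), we may discard rejections with $|w|>2u^{-1/2}$. By (S.3), either $b<0$ or $\tau\to0$, so $t(w)\le o(1)$ for the others. Outside a negligible event, $E(y)$ then implies $x_{ijk}>u_k-o(1/u)$ for some pair and some window of the box. Lemma S.1 gives (A.8).

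Suppose next that $w_0\ge u^{-1/2}$. Then $\zeta/w_0\to0$, so $\mathbb Eg_+(w)\le(1+o(1))\mathbb Eg_-(w)$. Put $p^*=\mathbb P(\mathcal R,\ x>x^*)$.

Consider the event that $\mathcal R$ holds, $x>x^*$, and $|Z_j(I_0)-w|<u-\zeta$ for all $j\ge3$. It implies $A(y)$. Since $x^*\ge u-\zeta$, it also implies that countries 1 and 2 have the largest and the smallest Gaussian core value. The corresponding events for different ordered pairs are therefore disjoint, and
$$\mathbb P(A(y))\ge n(n-1)\,p^*\,\mathbb Eg_-(w).\tag{S.12}$$

For the upper bound, note that $v\mapsto\log\mathbb P(x>v)$ is concave. On $\mathcal R$, its derivative at $x^*$ is $-2u+O(u^{-1}\log^2u)$. Also, $|t(w)|\le Cu$ for $|w|\le\log u$. Given $w$ and the edges, the probability of (S.9) is thus at most $e^{2t(w)+o(1)}$ times that of $x>x^*$. Up to negligible terms,
$$\mathbb P(E(y))\le n(n-1)\,p^*\,\mathbb E\big[g_+(w)\cosh(2a\tau w)\big]\,e^{2b\tau^2+o(1+\tau^2)}.$$

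The two factors in the expectation are monotone in $|w|$ in opposite directions. The expectation is hence at most $e^{a^2\tau^2}\mathbb Eg_+(w)$. Comparing with (S.12),
$$\mathbb P(E(y))\le\big\{e^{\Gamma\tau^2/12+o(1+\tau^2)}+o(1)\big\}\,\mathbb P(A(y)).$$
By (S.3), this proves (A.8). ∎

### S.3 Adding up the Gaussian boxes

The last estimate is a version of the double sum method of Pickands (1969), made uniform in the windows, the thresholds and the number of countries.

**Proof of (A.9).** Let $r=320$ and $\Sigma=\int\mathbb P(A(y))\,d\nu$, which is finite. Let $A'(y)$ be the event that $A_k\cap A_l$ occurs for some $k,l$ with
$$y^k\in B_L(y),\qquad m_l\ge m_k,\qquad y^k\notin B_r(y^l).\tag{S.13}$$
On $\bigcup_lA_l$, select a longest window $I_l$ for which $A_l$ occurs. If $A(y)$ occurs, then either $B_L(y)$ meets $B_r(y^l)$ or $A'(y)$ occurs. By (A.7),
$$\Sigma\le\{(1+r/L)^3+o(1)\}\,\pi+\int\mathbb P(A'(y))\,d\nu.$$
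It remains to show that the last integral is $o(\Sigma)$. We split $A'(y)$ into three parts. Here $u$ denotes the third coordinate of $y$.

*Step 1: remote windows.* Let $H$ be the union of the windows in $B_L(y)$. Call $l$ remote if $I_l\cap H=\emptyset$ or $m_l\ge|y|(uu_l)^4$. Replace the $Z_{it}$ with $t\in H$ by independent copies. The new array is independent of $A(y)$.

Except with probability $Cne^{-\gamma u^4}$, no sum over a subinterval of $H$ changes by more than $u^2\sqrt{|y|}$, in any country. This probability is $o(\mathbb P(A(y)))$ by (S.2). Otherwise, each $x_{ijl}$ with $l$ remote changes by at most $u_l^{-2}$.

By Lemma S.1, the new array exceeds one of the thresholds $u_l-u_l^{-2}$ with probability at most $2\pi$. Remote windows thus contribute $o(\mathbb P(A(y)))$.

*Step 2: disjoint pairs.* Suppose that $A_k$ and $A_l$ are caused by disjoint pairs of countries. Colour the countries red or blue by independent fair coins. With probability $1/16$, the first pair is red and the second is blue. Given the colouring, the two classes are independent. This part therefore has probability at most $16\pi\,\mathbb P(A(y))$.

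*Step 3: pairs with a common country.* Partition the windows into cells according to the values of
$$j=\lfloor u_k\rfloor,\qquad s=\lfloor\log_2m_k\rfloor,\qquad\lfloor j^22^{-s}y_1^k\rfloor,\qquad\lfloor j^22^{-s}y_2^k\rfloor.$$
For a cell $Q$, let $u_Q$ be its smallest threshold. Put
$$\beta_Q=n^2e^{-u_Q^2},\qquad F_{iQ}=\max_{k\in Q}\exp\{u_Q|Z_i(I_k)|-u_Q^2/2\}.$$
An exceedance in $Q$ by countries $i$ and $i'$ implies $F_{iQ}F_{i'Q}\ge e^{u_Q^2}$.

Endpoints within a cell vary by a fraction $O(u_Q^{-2})$ of the length. Doob's inequality therefore gives $\mathbb E\max_{k\in Q}Z_i(I_k)\le C/u_Q$. For centred jointly Gaussian variables, Gaussian concentration gives
$$\log\mathbb Ee^{\max_jN_j}\le\mathbb E\max_jN_j+\tfrac12\max_j\operatorname{Var}N_j.$$
Applying this to the four choices of signs yields
$$\mathbb E\sqrt{F_{iQ}F_{iQ'}}\le Ce^{-d(Q,Q')^2/8},$$
where
$$d(Q,Q')^2=(u_Q-u_{Q'})^2+2u_Qu_{Q'}\min_{k\in Q,\,l\in Q'}\Big(1-\frac{|I_k\cap I_l|}{\sqrt{m_km_l}}\Big).$$
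In particular, $\mathbb EF_{iQ}\le C$.

Condition on country $i$. By Markov's inequality, it has a partner in an exceedance in $Q$ with probability at most $CnF_{iQ}e^{-u_Q^2}$. The probability that it has partners in both $Q$ and $Q'$ is at most the geometric mean of two such bounds. Summing over $i$,
$$\mathbb P(\text{exceedances in }Q\text{ and }Q'\text{ share a country})\le C\sqrt{\beta_Q\beta_{Q'}}\,e^{-d(Q,Q')^2/8}.\tag{S.14}$$

Call two cells linked if, for some $y$, they contain windows $k$ and $l$ as in (S.13) with $l$ not remote. Put $U=\max(u_Q,u_{Q'})$. We claim that linked cells satisfy
$$d(Q,Q')^2\ge(r/2)\log U.$$
This is clear if $|u_k-u_l|\ge\log U$. Otherwise $u_k\sim u_l\sim U$, and (S.13) forces two corresponding endpoints to differ by more than $r\delta(u_l)m_l$. The correlation $|I_k\cap I_l|/\sqrt{m_km_l}$ is then at most $1-r\delta(u_l)/2$. Moving within the cells changes endpoints by only $O(m_l/U^2)$, so the claim follows. As $r=320$, the exponential in (S.14) is at most $U^{-20}$.

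Charge each linked pair to the cell with the smaller threshold, which has the larger $\beta$. Fix that cell and the value $j=\lfloor U\rfloor$. The lengths in the two cells differ by a factor of at most $Cj^8$. Their windows are at distance at most $C$ times the larger length. There are thus at most $Cj^8\cdot j^4$ choices for the other cell.

By (A.7), the set of $y$ whose box contains a window of a given cell has bounded $\nu$-measure. The contribution of this step to $\int\mathbb P(A'(y))\,d\nu$ is therefore at most
$$C\sum_Q\beta_Q\sum_{j\ge\lfloor u_Q\rfloor}j^{-8}\le C\sum_Qu_Q^{-5}\,\mathbb P(A_{k(Q)}).$$
Here $k(Q)$ is a window of $Q$ with threshold $u_Q$, and we have used (S.2).

Finally, each box contains windows of only $O(\log^3u)$ cells. By (A.7) with radius zero, the last sum is at most
$$C\int u^{-5}\log^3u\ \mathbb P(A(y))\,d\nu=o(\Sigma).\qquad∎$$
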